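\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caO}{\mathcal{O}}
\newcommand{\caT}{\mathcal{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\DLD}{\mathrm{DLD}}
\newcommand{\FLD}{\mathrm{FLD}}

\title{Universal Quantum State Verification with Linear Sample Cost via Schmidt Decomposition and Local Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Zhu showed that adaptive local projective measurements can verify every $n$-partite pure state with spectral gap at least $2^{1-n}$, whatever the local dimensions. Here we raise this guarantee to $1/n$ in the same measurement model, in which each party measures once in a prescribed order. Thus $\lceil n\varepsilon^{-1}\ln\delta^{-1}\rceil$ samples suffice to reach infidelity $\varepsilon$ and significance level $\delta$ in all finite local dimensions. For qubits, a variant that postpones one measurement has gap at least $2/(n+1)$, which asymptotically halves the sample cost guaranteed by Gupta, He, and O'Donnell. With generalized local measurements, we further show that the party number can be replaced, up to universal constants, by the total linear entropy of the single-party reduced states. In particular, all states with a bounded mean number of excitations, including W states, can be verified at a cost independent of the system size. The same scalings hold in the adversarial scenario.
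\end{abstract}

\tableofcontents

\section{Introduction}

An entangled state shared by many parties is useful only if its quality can be checked, and the parties usually have to do so by measuring their own subsystems. \emph{Quantum state verification} (QSV) addresses this task by means of tests that the target state always passes \cite{HMT06,PLM18,ZH19}. Efficient local tests are available for many structured targets, among them bipartite pure states \cite{WH19,LHZ19,YSG19}, stabilizer states \cite{PLM18}, and Dicke states \cite{Liu19,Li21}. Huang, Preskill, and Soleimanifar showed that single-qubit measurements can also certify Haar-typical states efficiently \cite{HPS25}, and a constant number of samples is now known to suffice for such states at fixed precision \cite{Du26,CLS26,CB26}.

For an arbitrary target, two guarantees are known. The Schmidt-decomposition (SD) protocol of Li and Zhu \cite{LZ25} lets the parties measure one after another, in either a Schmidt basis or a mutually unbiased basis (MUB). Their main theorem states that its spectral gap is at least $2^{1-n}$ for $n$ parties of any local dimensions. A related one-way scheme was given by Ahiable and Winter \cite{AW25}. Independently, Gupta, He, and O'Donnell (GHO) obtained the gap $1/n$ for $n$ qubits, using a protocol in which a randomly chosen qubit is measured last \cite{GHO26}. If each qudit of dimension $d$ is encoded in qubits, the GHO protocol gives the gap $1/(n\lceil\log_2 d\rceil)$. The sample cost is inversely proportional to the gap, so the first cost is exponential in $n$, while the second is unbounded in $d$. To our knowledge, no polynomial bound free of the local dimensions has been established. For instance, a recent protocol for continuous-variable states still relies on the bound $2^{1-n}$ \cite{Wang26}.

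In this work we prove that every pure state can be verified with spectral gap at least $1/n$ in the measurement model of Li and Zhu (Theorem~\ref{thm:LD}). From GHO we take the idea of testing at a uniformly random position, so that the contributions of the positions telescope. Their test handles the two branches of a qubit, and the difficulty is to handle $d$ branches without a loss that grows with $d$. We observe that the errors overlooked by a randomly phased MUB measurement are all caught by one simple test: measure in the Schmidt basis, and let the other parties distinguish the expected Schmidt vector from a second one drawn according to the Schmidt weights. This discrimination can be done locally by a theorem of Walgate, Short, Hardy, and Vedral \cite{WSHV00}.

We then go beyond the gap $1/n$ in two ways. For qubits, inserting a test of GHO type into the SD protocol gives the gap $2/(n+1)$ in the measurement model of GHO (Theorem~\ref{thm:DLD}). In all dimensions, generalized local measurements give the gap $1/(8+32L)$, where $L<n$ is the sum of the linear entropies of the individual parties (Theorem~\ref{thm:FLD}). Hence the cost of local verification is bounded by the entanglement of the target, however many parties share it.

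\section{Quantum state verification and local discrimination}

Let $\ket{\Psi}$ be a unit vector in $\caH=\caH_1\otimes\cdots\otimes\caH_n$, where the local dimensions are finite, at least 2, and not necessarily equal. We abbreviate $\ket{v}\bra{v}$ as $[v]$ and write $1$ for the identity operator. A randomized test is described by its \emph{verification operator} $0\le\Omega\le1$: a state $\rho$ passes with probability $\tr(\Omega\rho)$, and we require $\Omega\ket{\Psi}=\ket{\Psi}$. It is convenient to work with the \emph{rejection operator} $R=1-\Omega$. The \emph{spectral gap} $\nu(\Omega)$ is the largest number $\nu$ such that
\begin{equation}\label{eq:gap}
R\ge\nu\,(1-[\Psi]).
\end{equation}
A state with infidelity $\varepsilon$ therefore fails with probability at least $\nu\varepsilon$, and $N$ independently prepared states with average infidelity at least $\varepsilon$ all pass with probability at most $\rme^{-N\nu\varepsilon}$. Accordingly,
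\begin{equation}\label{eq:N}
N=\left\lceil\frac{\ln\delta^{-1}}{\nu(\Omega)\,\varepsilon}\right\rceil
\end{equation}
tests suffice to verify $\ket{\Psi}$ within infidelity $\varepsilon$ and significance level $\delta$ \cite{PLM18,ZH19}.

We call a measurement \emph{sequential} if the parties act in the order $1,2,\ldots,n$, and each performs at most one measurement on its own subsystem, chosen according to earlier outcomes and classical randomness. It is \emph{sequential projective} if all these local measurements are projective. The SD protocol is of this type. So is the measurement in the following known result, whose short proof is recalled in Appendix~\ref{app:WSHV}.

\begin{lemma}[Walgate, Short, Hardy, and Vedral \cite{WSHV00}]\label{lem:WSHV}
Suppose $\ket{\alpha}$ and $\ket{\beta}$ are orthogonal vectors, possibly unnormalized or zero, of a system with one or more parties. Then there is a projector $Q$ with $Q\ket{\alpha}=0$ and $Q\ket{\beta}=\ket{\beta}$ such that $\{Q,1-Q\}$ can be realized by a sequential projective measurement.
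\end{lemma}

When $\ket{\beta}$ is a unit vector, the projector satisfies $Q\ge[\beta]$. This inequality holds on the whole space, so it can be used without any promise on the state being measured.

\section{Local-discrimination protocol}

\subsection{Protocol and performance}

The \emph{local-discrimination} (LD) protocol is defined recursively. When $n=1$, the party measures $\{[\Psi],1-[\Psi]\}$ and accepts the first outcome. When $n\ge2$, let $d=\dim\caH_1$ and take a Schmidt decomposition across the cut that separates party 1 from the others:
\begin{equation}\label{eq:SD}
\ket{\Psi}=\sum_{j\in I}\sqrt{p_j}\,\ket{a_j}\ket{B_j}.
\end{equation}
Here $\{\ket{a_j}\}_{j\in\bbZ_d}$ is an orthonormal basis of $\caH_1$, the set $I\subseteq\bbZ_d$ labels the nonzero weights $p_j$, and the states $\ket{B_j}$ are orthonormal. One of two branches is then chosen.

\begin{enumerate}
\item \emph{Discrimination branch, with probability $1/n$.} Party 1 measures in the Schmidt basis and obtains $i$. If $i\notin I$, the test fails. Otherwise an index $j\in I$ is drawn independently with probability $p_j$. If $j=i$, the test is passed. If $j\ne i$, parties $2,\ldots,n$ distinguish $\ket{B_i}$ from $\ket{B_j}$ by Lemma~\ref{lem:WSHV}, and the test is passed exactly when the answer is $\ket{B_i}$.

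\item \emph{MUB branch, with probability $1-1/n$.} Party 1 draws independent phases $\theta_j$ uniformly from $\{\pm1,\pm\rmi\}$ and measures in the orthonormal basis
\begin{equation}
\ket{u_l^\theta}=\frac1{\sqrt d}\sum_{j\in\bbZ_d}\omega^{lj}\theta_j\ket{a_j},\qquad l\in\bbZ_d,\quad \omega=\rme^{2\pi\rmi/d}.
\end{equation}
Given the outcome $l$, the other $n-1$ parties run the LD protocol, with fresh randomness, for the normalized conditional target
\begin{equation}
\ket{C_l^\theta}=\sqrt d\,\langle u_l^\theta|\Psi\rangle=\sum_{j\in I}\omega^{-lj}\theta_j^*\sqrt{p_j}\,\ket{B_j}.
\end{equation}
\end{enumerate}

Equivalently, a party $k$ is chosen uniformly at random, and all earlier parties follow the MUB branch. Party $k$ then starts the discrimination branch if $k<n$ and projects onto its conditional target if $k=n$. Every test is sequential projective, and the order of the parties can be prescribed at will.

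\begin{theorem}\label{thm:LD}
For every $n$-partite pure state $\ket{\Psi}$ with arbitrary finite local dimensions, the LD protocol accepts $\ket{\Psi}$ with certainty, and its verification operator satisfies
\begin{equation}
\nu(\Omega_\LD)\ge\frac1n .
\end{equation}
Consequently, $\lceil n\varepsilon^{-1}\ln\delta^{-1}\rceil$ tests suffice to verify $\ket{\Psi}$ within infidelity $\varepsilon$ and significance level $\delta$.
\end{theorem}

Theorem~\ref{thm:LD} is proved in Sec.~\ref{sec:proofLD}. It replaces the factor $2^{n-1}$ in Theorem~1 of Ref.~\cite{LZ25} by $n$. When $n=2$, no sequential protocol has a better universal guarantee, and for every $n$ the LD protocol attains the bound on the Greenberger-Horne-Zeilinger (GHZ) state; see Appendix~\ref{app:tight}.

\subsection{Test operators featured in the LD protocol}

Two operators govern the recursion. The first is the average projector onto the conditional targets of the MUB branch,
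\begin{equation}
\Pi=\bbE_\theta\sum_{l\in\bbZ_d}[u_l^\theta]\otimes[C_l^\theta].
\end{equation}
This operator is familiar from the verification of bipartite states \cite{LHZ19,YSG19}, and we evaluate it for completeness. Fix $l$ and put $\zeta_j=\omega^{lj}\theta_j$. Then
\begin{equation}
\sqrt d\,\ket{u_l^\theta}\ket{C_l^\theta}=\ket{\Psi}+\sum_{j\in I}\ \sum_{i\in\bbZ_d\setminus\{j\}}\zeta_i\zeta_j^*\sqrt{p_j}\,\ket{a_i}\ket{B_j}.
\end{equation}
The phases $\zeta_j$ are independent and satisfy $\bbE\zeta_j=\bbE\zeta_j^2=0$. Hence the constant $1$ and the products $\zeta_i\zeta_j^*$ with $i\ne j$ are orthonormal random variables, and all cross terms in the projector vanish on average. Summing over the $d$ values of $l$ gives
\begin{equation}\label{eq:Pi}
\Pi=[\Psi]+\Delta,\qquad \Delta:=\sum_{j\in I}\ \sum_{i\in\bbZ_d\setminus\{j\}}p_j\,[a_i]\otimes[B_j].
\end{equation}
The operator $\Delta$ describes what the MUB branch would overlook even if the other parties could test their conditional target perfectly.

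The second is the rejection operator of the discrimination branch. For distinct $i,j\in I$, let $Q_{ij}$ be the projector from Lemma~\ref{lem:WSHV} with $Q_{ij}\ket{B_i}=0$ and $Q_{ij}\ket{B_j}=\ket{B_j}$. The rejection operator is
\begin{equation}
D=\sum_{i\notin I}[a_i]\otimes1+\sum_{i\in I}[a_i]\otimes\sum_{j\in I\setminus\{i\}}p_jQ_{ij}.
\end{equation}
Since $Q_{ij}\ket{B_i}=0$, it annihilates the target. Moreover, $Q_{ij}\ge[B_j]$ and $1\ge\sum_{j\in I}p_j[B_j]$, so each block of $D$ dominates the corresponding block of $\Delta$. Therefore,
\begin{equation}\label{eq:D}
D\ket{\Psi}=0,\qquad D\ge\Delta=\Pi-[\Psi].
\end{equation}
No factor depending on $d$ appears here, because the index $j$ is sampled with exactly the weight that $[B_j]$ carries in $\Delta$.

\subsection{Proof of Theorem~\ref{thm:LD}}\label{sec:proofLD}

\begin{proof}
Let $R$ be the rejection operator of the LD protocol. We show by induction on $n$ that $R\ket{\Psi}=0$ and $R\ge(1-[\Psi])/n$. For $n=1$ we have $R=1-[\Psi]$.

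Suppose $n\ge2$, and let $R_l^\theta$ be the rejection operator of the LD protocol for $\ket{C_l^\theta}$. By construction,
\begin{equation}
R=\frac1nD+\frac{n-1}{n}\,\bbE_\theta\sum_{l}[u_l^\theta]\otimes R_l^\theta .
\end{equation}
The induction hypothesis states that $R_l^\theta\ket{C_l^\theta}=0$ and $R_l^\theta\ge(1-[C_l^\theta])/(n-1)$. The first relation and Eq.~\eqref{eq:D} imply $R\ket{\Psi}=0$. The second relation, the identity $\sum_l[u_l^\theta]=1$, and Eq.~\eqref{eq:D} imply
\begin{equation}
nR\ \ge\ D+\bbE_\theta\sum_l[u_l^\theta]\otimes\bigl(1-[C_l^\theta]\bigr)\ =\ D+1-\Pi\ \ge\ 1-[\Psi].
\end{equation}
This completes the induction. The sample bound follows from Eq.~\eqref{eq:N}.
\end{proof}

\subsection{A variant of the LD protocol for qubits}

For qubits, the guarantee can be nearly doubled if one party may wait for the later parties, as in the GHO protocol. We call the resulting variant the \emph{deferred LD} (DLD) protocol. The case $n=1$ is unchanged. For $n\ge2$, write the Schmidt decomposition as
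\begin{equation}
\ket{\Psi}=s_0\ket{a_0}\ket{B_0}+s_1\ket{a_1}\ket{B_1},\qquad s_0\ge s_1\ge0,
\end{equation}
where $\ket{B_1}$ is any unit vector orthogonal to $\ket{B_0}$ if $s_1=0$. Define the unit vectors
\begin{equation}
\begin{aligned}
\ket{u_\pm}&=\frac{\ket{a_0}\pm\rmi\ket{a_1}}{\sqrt2},&\qquad \ket{C_\pm}&=s_0\ket{B_0}\mp\rmi s_1\ket{B_1},\\
\ket{B_\pm}&=\frac{\ket{B_0}\pm\ket{B_1}}{\sqrt2},& \ket{\phi_\pm}&=s_0\ket{a_0}\pm s_1\ket{a_1},
\end{aligned}
\end{equation}
so that
\begin{equation}\label{eq:qubitdec}
\sqrt2\,\ket{\Psi}=\sum_\pm\ket{u_\pm}\ket{C_\pm}=\sum_\pm\ket{\phi_\pm}\ket{B_\pm}.
\end{equation}

With probability $1/(n+1)$, party 1 waits while the others distinguish $\ket{B_+}$ from $\ket{B_-}$ by Lemma~\ref{lem:WSHV}. On hearing the answer $\pm$, party 1 measures $\{[\phi_\pm],1-[\phi_\pm]\}$ and accepts the first outcome. This step is a version of the GHO subtest, adapted to the Schmidt basis.

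Otherwise, party 1 takes one step of the SD protocol. It measures in the basis $\{\ket{a_0},\ket{a_1}\}$ or $\{\ket{u_+},\ket{u_-}\}$, each with overall probability $n/[2(n+1)]$. The other parties then run the DLD protocol for $\ket{B_i}$ after the outcome $a_i$, and for $\ket{C_\pm}$ after the outcome $u_\pm$. Each qubit is measured once, projectively, and at most one qubit is measured out of turn.

\begin{theorem}\label{thm:DLD}
For every $n$-qubit pure state $\ket{\Psi}$, the DLD protocol accepts $\ket{\Psi}$ with certainty, and
\begin{equation}
\nu(\Omega_\DLD)\ge\frac2{n+1}.
\end{equation}
\end{theorem}

When $n=2$ the bound equals $2/3$, which is the largest gap attainable for a Bell state by local operations and classical communication \cite{HMT06,PLM18}.

\subsection{Proof of Theorem~\ref{thm:DLD}}

\begin{proof}
We again use induction, the case $n=1$ being immediate. For $n\ge2$, introduce the vectors
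\begin{equation}
\ket{\Psi_1}=s_1\ket{a_0}\ket{B_0}-s_0\ket{a_1}\ket{B_1},\qquad
\ket{\Psi_2}=s_1\ket{a_0}\ket{B_1}-s_0\ket{a_1}\ket{B_0},
\end{equation}
which together with $\ket{\Psi}$ form an orthonormal set. Expansion gives $\sqrt2\,\ket{u_\pm}\ket{C_\pm}=\ket{\Psi}\mp\rmi\ket{\Psi_2}$. The projectors onto the conditional targets of the two bases are thus
\begin{equation}\label{eq:Pi12}
\Pi_1:=\sum_{i=0,1}[a_i]\otimes[B_i]=[\Psi]+[\Psi_1],\qquad
\Pi_2:=\sum_\pm[u_\pm]\otimes[C_\pm]=[\Psi]+[\Psi_2].
\end{equation}

The deferred test detects both $\ket{\Psi_1}$ and $\ket{\Psi_2}$. To see this, let $Q_\pm$ be the complementary projectors of the discrimination, with $Q_\pm\ket{B_\pm}=\ket{B_\pm}$, and let $\ket{\phi_\pm^\perp}=s_1\ket{a_0}\mp s_0\ket{a_1}$. The rejection operator of this test is $D'=\sum_\pm[\phi_\pm^\perp]\otimes Q_\pm$, and $D'\ket{\Psi}=0$ by Eq.~\eqref{eq:qubitdec}. Since $\sqrt2\,\ket{\phi^\perp_\pm}\ket{B_\pm}=\ket{\Psi_1}\pm\ket{\Psi_2}$, we have
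\begin{equation}\label{eq:Dprime}
D'\ge\sum_\pm[\phi_\pm^\perp]\otimes[B_\pm]=[\Psi_1]+[\Psi_2].
\end{equation}

By the induction hypothesis, each protocol run by the other $n-1$ parties accepts its target with certainty and has gap at least $2/n$. So the full rejection operator $R$ annihilates $\ket{\Psi}$, and Eqs.~\eqref{eq:Pi12} and \eqref{eq:Dprime} yield
\begin{equation}
R\ \ge\ \frac{D'}{n+1}+\frac{n}{2(n+1)}\cdot\frac2n\,(2-\Pi_1-\Pi_2)\ \ge\ \frac{2}{n+1}\,(1-[\Psi]).\qedhere
\end{equation}
\end{proof}

\section{Filtered local-discrimination protocol}

\subsection{Protocol and performance}

The LD protocol devotes the same probability to every party, even to one that is barely entangled with the rest. If positive operator-valued measures (POVMs) are allowed locally, the measurement outcome itself can decide when a discrimination starts. The \emph{filtered LD} (FLD) protocol uses this freedom. Its cost is controlled by the total linear entropy
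\begin{equation}
L(\Psi)=\sum_{k=1}^n\bigl(1-\tr\rho_k^2\bigr),
\end{equation}
where $\rho_k$ is the reduced state of $\ket{\Psi}$ for party $k$.

The protocol is built on a \emph{measurement tree} $\caT$ for $\ket{\Psi}$. For $n=1$ the tree is empty. For $n\ge2$ it specifies an orthonormal basis $\{\ket{a_i}\}$ of $\caH_1$, which gives an expansion
\begin{equation}
\ket{\Psi}=\sum_{i\in I}\sqrt{p_i}\,\ket{a_i}\ket{\psi_i},\qquad p_i>0\ \text{ for } i\in I,
\end{equation}
together with a tree $\caT_i$ for each unit vector $\ket{\psi_i}$. These vectors need not be orthogonal. Define $\Lambda(\caT)=0$ for $n=1$, and otherwise
\begin{equation}\label{eq:Lambda}
\Lambda(\caT)=\sum_{i\in I}p_i(1-p_i)+\sum_{i\in I}p_i\Lambda(\caT_i).
\end{equation}
We call $\caT$ a \emph{Schmidt tree} if each of its bases is a Schmidt basis of the current conditional target.

Fix a parameter $0<\lambda\le1$, which stays the same throughout the recursion. For $n=1$ the FLD protocol projects onto the target. For $n\ge2$ and each pair $i<j$ in $I$, choose a phase $\eta_{ij}$ such that $\eta_{ij}\langle\psi_i|\psi_j\rangle$ is real, and set
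\begin{equation}
\ket{e_{ij}^\pm}=\sqrt{\frac\lambda2}\,\bigl(\sqrt{p_j}\,\ket{a_i}\pm\eta_{ij}^*\sqrt{p_i}\,\ket{a_j}\bigr),\qquad
\ket{v_{ij}^\pm}=\ket{\psi_i}\pm\eta_{ij}\ket{\psi_j}.
\end{equation}
The choice of phase makes $\ket{v_{ij}^+}$ and $\ket{v_{ij}^-}$ orthogonal. The weights equalize the two branches, as in the Procrustean method of entanglement concentration \cite{BBPS96}, so that $\langle e_{ij}^\pm|\Psi\rangle$ is proportional to $\ket{v_{ij}^\pm}$. Put $w_i=1-\lambda(1-p_i)\in(0,1]$. Since $\sum_\pm[e_{ij}^\pm]=\lambda(p_j[a_i]+p_i[a_j])$, we have
\begin{equation}\label{eq:POVM}
\sum_{i\notin I}[a_i]+\sum_{i<j}\sum_\pm[e_{ij}^\pm]+\sum_{i\in I}w_i[a_i]=1 .
\end{equation}
Party 1 performs the POVM formed by these terms, and the outcomes are treated as follows.
\begin{enumerate}
\item After $[a_i]$ with $i\notin I$, the test fails.
\item After $[e_{ij}^\pm]$, the other parties distinguish $\ket{v_{ij}^+}$ from $\ket{v_{ij}^-}$ by Lemma~\ref{lem:WSHV}. The test is passed exactly when their sign agrees with that of party 1.
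\item After $w_i[a_i]$ with $i\in I$, the other parties run the FLD protocol for $\ket{\psi_i}$ with the tree $\caT_i$.
\end{enumerate}
The whole measurement is sequential.

\begin{theorem}\label{thm:FLD}
Suppose $\ket{\Psi}$ is an $n$-partite pure state with arbitrary finite local dimensions, $\caT$ is a measurement tree for $\ket{\Psi}$, and $\lambda=1/[1+4\Lambda(\caT)]$. Then the FLD protocol accepts $\ket{\Psi}$ with certainty, and
\begin{equation}\label{eq:FLDtree}
\nu(\Omega_\FLD)\ge\frac1{8+32\Lambda(\caT)} .
\end{equation}
For a Schmidt tree we have $\Lambda(\caT)\le L(\Psi)$, so that $\lceil(8+32L(\Psi))\,\varepsilon^{-1}\ln\delta^{-1}\rceil$ tests suffice to verify $\ket{\Psi}$ within infidelity $\varepsilon$ and significance level $\delta$.
\end{theorem}

The proof is given in Sec.~\ref{sec:proofFLD}. Two consequences illustrate the theorem. First, fix a reference state $\ket{0}$ for each party, and let $\mu=\sum_k(1-\bra{0}\rho_k\ket{0})$ be the mean number of excited parties. Since $1-\tr\rho_k^2\le1-\bra{0}\rho_k\ket{0}^2\le2(1-\bra{0}\rho_k\ket{0})$, a Schmidt tree gives
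\begin{equation}\label{eq:mu}
\nu(\Omega_\FLD)\ge\frac1{8+64\mu}.
\end{equation}
Thus every $n$-qubit state with one excitation, in particular the W state, has a protocol with gap at least $1/72$. Likewise, any pure state of $m\ge1$ photons can be verified with $\caO(m\varepsilon^{-1}\ln\delta^{-1})$ samples by single-mode POVMs, however many modes it occupies.

Second, the inequality $1-p\le-\ln p$ and the chain rule show that $\Lambda(\caT)$ is at most the Shannon entropy, in nats, of the outcomes obtained by measuring $\ket{\Psi}$ along $\caT$. So any superposition of $M$ computational basis states can be verified with gap at least $1/(8+32\ln M)$.

\subsection{Test operators featured in the FLD protocol}

Let $Q_{ij}^\pm$ be the complementary projectors used after the outcomes $e_{ij}^\pm$, with $Q_{ij}^\pm\ket{v_{ij}^\pm}=\ket{v_{ij}^\pm}$. The operator $U_{ij}=\eta_{ij}(Q_{ij}^+-Q_{ij}^-)$ is unitary. Because $2\eta_{ij}\ket{\psi_j}=\ket{v_{ij}^+}-\ket{v_{ij}^-}$, it satisfies
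\begin{equation}\label{eq:U}
U_{ij}\ket{\psi_j}=\ket{\psi_i}.
\end{equation}
Consider any vector $\ket{\Phi}=\sum_i\ket{a_i}\ket{\Phi_i}$. The pair $i<j$ contributes
\begin{equation}
\frac\lambda2\sum_\pm\Bigl\|Q_{ij}^\mp\bigl(\sqrt{p_j}\,\ket{\Phi_i}\pm\eta_{ij}\sqrt{p_i}\,\ket{\Phi_j}\bigr)\Bigr\|^2
=\frac\lambda2\Bigl\|\sqrt{p_j}\,\ket{\Phi_i}-\sqrt{p_i}\,U_{ij}\ket{\Phi_j}\Bigr\|^2
\end{equation}
to the expectation of the rejection operator $R$. The equality holds because the two vectors on the left are orthogonal and add up to the vector on the right. Writing $R_i$ for the rejection operator of the protocol for $\ket{\psi_i}$, we obtain
\begin{equation}\label{eq:form}
\bra{\Phi}R\ket{\Phi}=\sum_{i\notin I}\|\Phi_i\|^2
+\frac\lambda2\sum_{i<j}\Bigl\|\sqrt{p_j}\,\ket{\Phi_i}-\sqrt{p_i}\,U_{ij}\ket{\Phi_j}\Bigr\|^2
+\sum_{i\in I}w_i\bra{\Phi_i}R_i\ket{\Phi_i}.
\end{equation}
For $\ket{\Phi}=\ket{\Psi}$, all terms vanish by Eq.~\eqref{eq:U} and induction on $n$. Hence the target always passes.

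\subsection{Proof of Theorem~\ref{thm:FLD}}\label{sec:proofFLD}

The quantity $\Lambda(\caT)$ is an average over the outcomes of the target, whereas a faulty state may concentrate on rare branches for which $\Lambda(\caT_i)$ is large. To deal with this, we run the induction on a bounded function of the error norm instead of on the spectral gap.

\begin{proof}
For $g\ge0$ define
\begin{equation}
\chi(g)=\frac{g^2}{2}-\bigl(\max\{g-1,0\}\bigr)^2=
\begin{cases} g^2/2, & g\le1,\\ 1-(g-2)^2/2, & g\ge1.\end{cases}
\end{equation}
Then $\chi(g)\le\min\{1,g^2/2\}$, and $g^2/2-\chi(g)$ is nondecreasing. The function $g^2/2+\chi(g)$, which equals $g^2$ for $g\le1$ and $2g-1$ for $g\ge1$, is convex. We claim that, for every $0<\lambda\le1$ and every vector $\ket{\Phi}$, normalized or not,
\begin{equation}\label{eq:claim}
\frac2\lambda\bra{\Phi}R\ket{\Phi}\ge\chi(r)-\lambda\Lambda(\caT),\qquad r:=\bigl\|(1-[\Psi])\ket{\Phi}\bigr\|.
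\end{equation}
For $n=1$ the left side equals $2r^2/\lambda$, so the claim holds.

Let $n\ge2$ and assume the claim for $n-1$ parties. For $i\in I$ write
\begin{equation}
\ket{\Phi_i}=\sqrt{p_i}\,\bigl(c_i\ket{\psi_i}+\ket{\xi_i}\bigr),\qquad \langle\psi_i|\xi_i\rangle=0,\qquad g_i:=\|\xi_i\|.
\end{equation}
Let $z=\sum_{i\notin I}\|\Phi_i\|^2$. Denote by $\bbE$ and $\Var$ the mean and variance over $i\in I$ with weights $p_i$, and put $\bar g=\bbE g$. Since $\langle\Psi|\Phi\rangle=\bbE c$, we have
\begin{equation}\label{eq:r}
r^2=z+\Var(c)+\bbE g^2\ \ge\ \bbE g^2\ \ge\ \bar g^2 .
\end{equation}

We first bound the first two terms of Eq.~\eqref{eq:form}. By Eq.~\eqref{eq:U}, the vector $U_{ij}\ket{\xi_j}$ is orthogonal to $\ket{\psi_i}$, and its norm is $g_j$. Therefore,
\begin{align}
\Bigl\|\sqrt{p_j}\,\ket{\Phi_i}-\sqrt{p_i}\,U_{ij}\ket{\Phi_j}\Bigr\|^2
&=p_ip_j\Bigl(|c_i-c_j|^2+\bigl\|\ket{\xi_i}-U_{ij}\ket{\xi_j}\bigr\|^2\Bigr)\nonumber\\
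&\ge p_ip_j\bigl(|c_i-c_j|^2+(g_i-g_j)^2\bigr).
\end{align}
The sum of the last expression over $i<j$ is $\Var(c)+\Var(g)$. As $2/\lambda\ge1$, the first two terms of Eq.~\eqref{eq:form}, multiplied by $2/\lambda$, add up to at least
\begin{equation}\label{eq:local}
z+\Var(c)+\Var(g)=r^2-\bar g^2 .
\end{equation}
Monotonicity of $g^2/2-\chi(g)$ and convexity of $g^2/2+\chi(g)$, combined with Eq.~\eqref{eq:r}, give respectively
\begin{equation}
\chi(r)-\chi(\bar g)\le\frac{r^2-\bar g^2}{2},\qquad
\chi(\bar g)-\bbE\chi(g)\le\frac{\bbE g^2-\bar g^2}{2}\le\frac{r^2-\bar g^2}{2}.
\end{equation}
Adding these inequalities, we find
\begin{equation}\label{eq:drift}
r^2-\bar g^2\ge\chi(r)-\bbE\chi(g).
\end{equation}

For the last term of Eq.~\eqref{eq:form}, apply the induction hypothesis to the vectors $\ket{\Phi_i}/\sqrt{p_i}$. Using $\chi\le1$ and $0<w_i\le1$, we get
\begin{align}
\frac2\lambda\sum_{i\in I}w_i\bra{\Phi_i}R_i\ket{\Phi_i}
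&\ge\sum_{i\in I}p_iw_i\bigl(\chi(g_i)-\lambda\Lambda(\caT_i)\bigr)\nonumber\\
&\ge\sum_{i\in I}p_i\bigl(\chi(g_i)-\lambda(1-p_i)-\lambda\Lambda(\caT_i)\bigr)
=\bbE\chi(g)-\lambda\Lambda(\caT).\label{eq:rest}
\end{align}
Equations~\eqref{eq:local}, \eqref{eq:drift}, and \eqref{eq:rest} together prove Eq.~\eqref{eq:claim}.

Now let $\ket{\Phi}$ be a unit vector orthogonal to $\ket{\Psi}$, so that $r=1$ and $\chi(r)=1/2$. The value of $\lambda$ in the theorem satisfies $\lambda\Lambda(\caT)\le1/4$. Hence $\bra{\Phi}R\ket{\Phi}\ge\lambda/8$, which is Eq.~\eqref{eq:FLDtree}.

Finally, suppose $\caT$ is a Schmidt tree. The first sum in Eq.~\eqref{eq:Lambda} then equals $1-\tr\rho_1^2$, and by induction the second is at most $\sum_ip_iL(\psi_i)$. For $k\ge2$, the state $\rho_k$ is the average, with weights $p_i$, of the reduced states of the vectors $\ket{\psi_i}$ for party $k$. Concavity of the linear entropy gives $\sum_ip_iL(\psi_i)\le\sum_{k\ge2}(1-\tr\rho_k^2)$, and so $\Lambda(\caT)\le L(\Psi)$.
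\end{proof}

\section{Comparison with the SD and GHO protocols}

Table~\ref{tab:compare} lists the guarantees that hold for every target. For $n\ge3$ and $d\ge3$, the LD bound is strictly better than both the SD bound and the bound obtained from the GHO protocol by encoding. For qubits, the LD protocol matches the GHO bound without changing the order of the parties, and the DLD protocol improves on it for every $n\ge2$. All of these protocols are adaptive. This cannot be avoided, since some targets require exponentially many samples under nonadaptive single-qubit measurements \cite{GHO26}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Upper bounds on the inverse spectral gap for an arbitrary $n$-partite pure state of local dimension $d$. The sample costs follow from Eq.~\eqref{eq:N}.}\label{tab:compare}
\smallskip
\begin{tabular}{l|ccc}
\hline\hline
Protocol & Dimension & Local measurements & Bound on $1/\nu$\\
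\hline
SD \cite{LZ25} & any & sequential, projective & $2^{n-1}$\\
GHO \cite{GHO26} & 2 & one qubit deferred & $n$\\
GHO with encoding & any & one encoded qubit deferred & $n\lceil\log_2d\rceil$\\
\hline
LD (Theorem~\ref{thm:LD}) & any & sequential, projective & $n$\\
DLD (Theorem~\ref{thm:DLD}) & 2 & one qubit deferred & $(n+1)/2$\\
FLD (Theorem~\ref{thm:FLD}) & any & sequential POVMs & $8+32L(\Psi)$\\
\hline\hline
\end{tabular}
\end{table}

Independence of the local dimensions matters whenever the parties are large. If $n$ qubits can be measured jointly in blocks of size $b$, Theorem~\ref{thm:LD} gives $1/\nu\le\lceil n/b\rceil$, whereas the bound obtained by encoding gains nothing from the blocks. Similarly, Wang \cite{Wang26} reduces the verification of an $n$-mode bosonic pure state, with error probability $\delta$ on both sides, to QSV under a photon-number cutoff. The cost is $\caO(\nu^{-1}\varepsilon^{-1}\ln\delta^{-1})$, where $\nu$ is the gap achieved for the truncated target. Substituting the LD protocol for the SD protocol lowers the resulting general bound from $\caO(2^n\varepsilon^{-1}\ln\delta^{-1})$ to $\caO(n\varepsilon^{-1}\ln\delta^{-1})$.

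The FLD protocol also scales better than several specialized protocols. Those of Refs.~\cite{Liu19,Li21} have gap $1/(n-1)$ for Dicke states with $n\ge4$ and gap of order $n^{-1/2}$ for W states. By Eq.~\eqref{eq:mu}, the gap can be kept constant whenever the number of excitations is bounded. The specialized protocols use simpler measurements, however, and have better guarantees at small $n$.

\section{Universal QSV in the adversarial scenario}

An untrusted source may prepare a correlated or entangled state of $N+1$ systems. The verifier tests $N$ randomly chosen systems and seeks a fidelity guarantee for the remaining one. Zhu and Hayashi \cite[Theorem~6]{ZH19} proved the following. If a strategy with spectral gap $\nu$ is replaced by the trivial test with probability $\nu/\rme$, then the number of tests needed for infidelity $\varepsilon$ and significance level $\delta$ is at most
\begin{equation}
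\frac{1}{f(\nu)\,\varepsilon}\ln\frac1{(1-\varepsilon)\delta},\qquad f(\nu):=\nu-\nu^2+\frac{\nu^3}{\rme}.
\end{equation}
The function $f$ is nondecreasing because $f'(\nu)\ge(1-\nu)^2$. In addition, $f(1/c)\ge(c-1)/c^2\ge1/(c+2)$ for $c\ge2$. A guarantee $\nu\ge1/c$ with $c\ge2$ therefore gives
\begin{equation}
N\le\frac{c+2}{\varepsilon}\ln\frac1{(1-\varepsilon)\delta}.
\end{equation}
We may take $c=n$ for the LD protocol with $n\ge2$, $c=(n+1)/2$ for the DLD protocol with $n\ge3$, and $c=8+32L(\Psi)$ for the FLD protocol.

\section{Summary}

We showed that every $n$-partite pure state can be verified by sequential projective measurements with spectral gap at least $1/n$. This turns the exponential sample bound of Li and Zhu into a linear one while keeping it free of the local dimensions. For qubits, deferring one measurement raises the guarantee to $2/(n+1)$. With sequential POVMs, the inverse gap is at most $8+32L(\Psi)$, which depends on neither the party number nor the local dimensions.

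We have not proved that these bounds are optimal among all local protocols for $n\ge3$, and we have made no attempt to optimize the constants in Theorem~\ref{thm:FLD}. It would be interesting to know whether the gap $2/(n+1)$ is attainable in every dimension, and whether a bound in terms of $L(\Psi)$ can be achieved with projective measurements alone.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:WSHV}}\label{app:WSHV}

The argument follows Ref.~\cite{WSHV00}. The same construction underlies the local metrology protocol of Ref.~\cite{ZZJ20}, and GHO note that their adaptive bases can be obtained from that protocol.

\begin{proof}
Every traceless operator $M$ on a finite-dimensional complex Hilbert space has zero diagonal in some orthonormal basis. Indeed, the numerical range of $M$ is convex by the Toeplitz--Hausdorff theorem, so it contains the average of the diagonal entries, which is zero. Choose a unit vector $\ket{e}$ with $\bra{e}M\ket{e}=0$. The compression of $M$ to the orthogonal complement of $\ket{e}$ is again traceless, and the step can be repeated.

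We now use induction on the number of parties. For one party, let $Q$ project onto the span of $\ket{\beta}$. For more parties, let $M$ be the partial trace of $\ket{\beta}\bra{\alpha}$ over all but the first. Then $\tr M=\langle\alpha|\beta\rangle=0$, so $M$ has zero diagonal in some orthonormal basis $\{\ket{e_i}\}$. The vectors $\ket{\alpha_i}=\langle e_i|\alpha\rangle$ and $\ket{\beta_i}=\langle e_i|\beta\rangle$ satisfy
\begin{equation}
\langle\alpha_i|\beta_i\rangle=\bra{e_i}M\ket{e_i}=0 .
\end{equation}
Let $Q_i$ be the projector that the induction hypothesis provides for this pair. Then $Q=\sum_i[e_i]\otimes Q_i$ is a projector that annihilates $\ket{\alpha}$ and fixes $\ket{\beta}$. It is realized by measuring the first party in the basis $\{\ket{e_i}\}$ and then measuring $\{Q_i,1-Q_i\}$ on the others.
\end{proof}

\section{Cases of equality in Theorem~\ref{thm:LD}}\label{app:tight}

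\subsection{Bipartite states}

The universal gap $1/2$ is optimal for two parties under sequential measurements, even with POVMs. This is known from Refs.~\cite{WH19,YSG19}, and a short argument runs as follows. Let $\ket{\Psi}=\sqrt{1-t}\,\ket{00}+\sqrt t\,\ket{11}$ with $0<t<1$. A sequential rejection operator has the form $R=\sum_aF_a\otimes R_a$, where $\{F_a\}$ is a POVM with nonzero elements and $0\le R_a\le1$. Every term must annihilate $\ket{\Psi}$, which has full Schmidt rank. So each $R_a$ is singular, and $\tr R_a\le1$. By Eq.~\eqref{eq:gap},
\begin{equation}
(2-t)\,\nu\le\bra{10}R\ket{10}+\bra{11}R\ket{11}=\sum_a\bra{1}F_a\ket{1}\tr R_a\le1 .
\end{equation}
The resulting bound $\nu\le1/(2-t)$ tends to $1/2$ as $t\to0$.

\subsection{GHZ states}

Let $\ket{\Psi}=d^{-1/2}\sum_{j\in\bbZ_d}\ket{j}^{\otimes n}$. Every conditional target in the MUB branch is a GHZ state up to relative phases, so the computational basis can serve as the Schmidt basis throughout. The state $d^{-1/2}\sum_j\omega^j\ket{j}^{\otimes n}$ is orthogonal to $\ket{\Psi}$. It passes every discrimination branch, because the outcome $i$ leaves all later parties in the state $\ket{i}$, exactly as for the target. It can therefore fail only if the first $n-1$ parties all follow the MUB branch, which happens with probability $1/n$. Together with Theorem~\ref{thm:LD}, this gives $\nu(\Omega_\LD)=1/n$. For comparison, the computational-basis tree of this state has $\Lambda(\caT)=1-1/d$ when $n\ge2$, so the FLD protocol has gap at least $1/40$.

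\end{document}
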